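# A Sharp Limit on the Equal Marginal Risk Premia Approach to the Portfolio Choice of Spouses

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliyev (2026) proposes that spouses who share consumption hold the portfolio at which their weighted marginal risk premia cancel. He shows that this choice is monotonic under CARA and CRRA preferences with one risky asset. I determine how far the approach extends. Let $\lambda_i$ be the bargaining weight of spouse $i$, and let $\omega_i$ be the amount by which the square root of her relative risk aversion varies. There is at most one solution for all such utilities and all markets with bounded returns if and only if $\lambda_2\omega_1^2+\lambda_1\omega_2^2\le4$. Above this bound, one risky asset can produce three solutions, one of which increases with risk aversion. For CRRA spouses with $\gamma_1\neq\gamma_2$, uniqueness survives every such market and every bounded nonnegative labor income if and only if $\lambda_2\gamma_1+\lambda_1\gamma_2\le4$. Finally, whenever $0<a<b$ and $\sqrt b-\sqrt a>2$, the weighted premia of $d+1$ members with relative risk aversion in $[a,b]$ can approximate, locally and after rescaling, any smooth vector field in $d$ risky shares.

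## 1 Introduction

Spouses who consume out of one portfolio must agree on how much risk to take. Aliyev (2026) shows that a sum of utilities with constant Pareto weights describes this agreement poorly, because the household may take more risk when a member becomes more risk averse. His alternative balances what one spouse would pay for a slightly safer portfolio against what the other would demand for it.

This *equal marginal risk premia* solution is defined for general utility functions. It is justified by a negotiation that is meant to end at the same portfolio from any starting point. However, its comparative statics (Propositions 4 and 5 of that paper) are established only for CARA and CRRA utilities, one risky asset and no labor income.

An example shows that some restriction is needed. A couple has one unit of wealth. The excess return on the risky asset is $25\%$, $-20\%$ or $-60\%$, with probabilities $0.9$, $0.09$ and $0.01$. Spouse 1 has logarithmic utility and bargaining weight $3/4$. Spouse 2 has relative risk aversion $21$ at consumption above $0.8$ and $1$ below it. The premia cancel at risky shares of about $0.45$, $0.70$ and $1.10$. A negotiation that opens at the favorite share of spouse 2 ends below $0.5$. One that opens at the favorite share of spouse 1 ends with leverage.[^1]

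[^1]: Here $U_2'(c)=c^{-1}\max(c,0.8)^{-20}$. At $\alpha=0,\ 0.5,\ 1,\ 1.2$, equation (1) below gives $\pi_1\approx-0.2010,\ -0.1714,\ -0.1425,\ -0.1280$ and $\pi_2\approx-0.2010,\ 0.5251,\ 0.3743,\ 0.4508$. The weighted sums have signs $-,+,-,+$. These signs survive a slight smoothing of the kink.

My first goal is to locate the exact boundary between such examples and the well-behaved case. I define an index $\Omega$ that combines the bargaining weights with the variation in each member's relative risk aversion. If $\Omega\le4$, there is at most one solution in any market with bounded returns. For every household size, weights and variations with $\Omega>4$, I construct a counterexample with one risky asset. I also find the exact boundary for CRRA couples whose labor income may be correlated with returns.

My second goal is to show how much is lost beyond the boundary. A couple whose relative risk aversion stays between $1$ and $9$ has at most one solution. If $9$ is replaced by $9.01$, there can be arbitrarily many. In fact, with one more member than there are risky assets, the weighted premia can locally approximate any smooth vector field after rescaling. With two risky assets, a couple can also have a unique solution that the negotiation never reaches from any other portfolio.

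The closest earlier work concerns the law of demand for one investor (Quah, 2003; Lanier, 2020). That work yields uniqueness when every member obeys the law. The contribution here is the exact condition at the household level, which allows a member to violate the law, together with the constructions showing that the condition cannot be relaxed. Section 3.3 gives the details.

Section 2 describes the model. Section 3 derives the bounds, Section 4 studies households beyond them, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background

The household has $n\ge2$ members with weights $\lambda_i>0$ that sum to one. It invests wealth $W>0$ in a safe asset with zero net return and $d$ risky assets with a bounded vector of excess returns $\tilde x$. I exclude arbitrage and redundant assets: for each $h\ne0$, the payoff $h\cdot\tilde x$ takes both signs with positive probability.

Given risky shares $\alpha\in\mathbb R^d$, every member consumes
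$$c=Wy,\qquad y=1+\alpha\cdot\tilde x .$$
A portfolio is *admissible* if $y$ is bounded below by a positive number. The admissible set $\mathcal A$ is open, convex and bounded.

Utilities are twice continuously differentiable on $(0,\infty)$, with $U_i'>0>U_i''$. Let $V_i(W,\alpha)=\mathbb E[U_i(c)]$. The marginal risk premia and their weighted sum are
$$\pi_i(\alpha)=-\frac{\nabla_\alpha V_i}{\partial V_i/\partial W}=-W\,\frac{\mathbb E[U_i'(c)\tilde x]}{\mathbb E[U_i'(c)y]},\qquad \Pi=\sum_i\lambda_i\pi_i. \tag{1}$$
A *solution* is an admissible $\alpha$ with $\Pi(\alpha)=0$. For $n=2$ and $d=1$ this is Aliyev's definition. I model his negotiation by the differential equation
$$\dot\alpha=-\Pi(\alpha), \tag{2}$$
which reduces a holding whenever the weighted willingness to pay for a reduction is positive.

Let $R_i(c)=-cU_i''(c)/U_i'(c)$ be relative risk aversion. The *spread* of member $i$ is
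$$\omega_i=\sup_c\sqrt{R_i(c)}-\inf_c\sqrt{R_i(c)} .$$
It is zero under CRRA and infinite under CARA. For finite spreads, define
$$\Omega=\max\Big\{\sum_i\lambda_i\omega_i^2v_i^2\ :\ \sum_i\lambda_iv_i=0,\ \ \sum_i\lambda_iv_i^2=1\Big\}.$$
For a couple this reduces to
$$\Omega=\lambda_2\omega_1^2+\lambda_1\omega_2^2 ,$$
so each spouse's squared spread is multiplied by the *other* spouse's weight.

## 3 Equal Marginal Risk Premia beyond CARA and CRRA

### 3.1 Variation in Risk Aversion and Multiplicity of the Household Portfolio Choice

The first result keeps one risky asset and no labor income.

**Proposition 1.** *Fix $n$, the weights and finite spreads with $\Omega>4$. There are utilities with exactly these spreads and $R_1<\dots<R_n$, and one risky asset with positive mean excess return and at most $2n$ outcomes, such that at $W=1$:*

1. *There are at least three solutions.*
2. *One of them strictly increases when any $R_i$ is raised by a small constant.*
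3. *If $n=2$, that solution strictly decreases when the weight of the less risk averse spouse rises slightly. Moreover, no selection of solutions is continuous in $\lambda_1\in(0,1)$.*

*Proof.* See Appendix B.

Both comparative statics of the CARA and CRRA cases are therefore reversed at one solution. The smallest and largest solutions still fall with risk aversion, as in Milgrom and Roberts (1994). For a couple, however, part 3 shows that selecting either makes the portfolio jump as bargaining power changes.

#### 3.1.1 Intuition

Let $z=\tilde x/y$. Let $Q_i$ be the probability measure with density proportional to $cU_i'(c)$, and write $\mathbb E_i$ for its expectation. With $m_i=\mathbb E_i[z]$, equation (1) says that $\pi_i=-Wm_i$.

**Lemma 1.** *At every admissible portfolio,*
$$D\pi_i=W\big(\mathbb E_i[R_i\,(z-m_i)z^\top]+m_im_i^\top\big). \tag{3}$$
*If $\omega_i$ is finite, then for every $h\neq0$,*
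$$h^\top D\pi_i\,h>W\Big(1-\frac{\omega_i^2}{4}\Big)(h\cdot m_i)^2. \tag{4}$$

*Proof.* See Appendix A.

Consider a spouse who is much more risk averse after a mild loss than after a severe one. As the risky share grows, her measure $Q_i$ moves toward the mild loss. The asset then looks less harmful at the margin, and her premium can fall.

By (4), the possible rate of decline is proportional to the square of her premium. At a couple's solution, the spouse with the smaller weight has the larger premium in absolute value. This explains why the weights in $\Omega$ are crossed.

#### 3.1.2 Conditions that Guarantee Uniqueness

**Proposition 2.** *Suppose $\Omega\le4$. If $\alpha^\star$ is a solution, then*
$$(\alpha-\alpha^\star)\cdot\Pi(\alpha)>0\quad\text{for every admissible }\alpha\ne\alpha^\star. \tag{5}$$
*Hence there is no other solution, and the distance to $\alpha^\star$ strictly decreases along (2).*

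*With one risky asset and $\mathbb E[\tilde x]>0$, a strict pointwise increase in any $R_i$ strictly lowers the solution, provided the new household also has $\Omega\le4$ and a solution.*

*Proof.* See Appendix B.

A solution exists, for example, when there are finitely many states and some member has $U_i'(0+)=\infty$ (Lemma 2 in Appendix A).

Propositions 1 and 2 give the best possible condition in terms of weights and spreads. One might hope that knowing a spouse's entire utility function would allow a weaker one. The next result rules this out when the market and her CRRA partner are unrestricted.

**Proposition 3.** *Fix a couple's weights and any utility $U_2$. There is at most one solution for every CRRA utility $U_1$, every wealth level and every market if and only if $\lambda_1\omega_2^2\le4$. Otherwise there is a counterexample with two risky assets and four states.*

*Proof.* See Appendix B.

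In particular, at any weights, a CARA spouse with a suitable CRRA partner has multiple solutions in some market with two risky assets.

The second asset is needed for this pair. When $d=1$, equation (3) reads $\pi_i'/W=\operatorname{Cov}_i(R_iz,z)+m_i^2$. For $\alpha\ne0$, the covariance is positive whenever $-(c-W)U_i''(c)/U_i'(c)$ strictly increases in $c$. This is the increasing partial risk aversion of Menezes and Hanson (1970), and both CARA and CRRA satisfy it.

### 3.2 Labor Income and the Household Portfolio Choice

Now let both spouses have CRRA utility over $c+\tilde Y$, where labor income $\tilde Y\ge0$ is bounded and may be correlated with returns. Admissibility is unchanged, so the household cannot borrow against this income. Premia are still given by (1), with $U_i'$ evaluated at $c+\tilde Y$.

**Proposition 4.** *Let the spouses have CRRA coefficients $\gamma_1\ne\gamma_2$. There is at most one solution for every wealth level, market and labor income if and only if*
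$$\lambda_2\gamma_1+\lambda_1\gamma_2\le4. \tag{6}$$
*When (6) fails, two risky assets suffice for a counterexample. When $\max(\gamma_1,\gamma_2)>4$, one risky asset suffices for suitable weights.*

*Proof.* See Appendix B.

With equal weights the condition is $\gamma_1+\gamma_2\le8$. The baseline calibration in Aliyev (2026) has $\gamma_1=4$. Any more risk averse partner then violates (6), whatever the weights.

### 3.3 Literature Implications

Without labor income, a solution is a Lindahl equilibrium (Foley, 1970). Give member $i$ the budget $\lambda_iW$ and charge her $\lambda_iW\,\mathbb E[U_i'g]/\mathbb E[U_i'c]$ for a payoff $g$. The household portfolio is then her optimal choice, and $\Pi=0$ says that the personal prices add up to market prices. Tao and Zheng (2025) develop a duality between such equilibria and Fisher markets. They show that under homogeneous concave utilities these equilibria maximize Nash welfare, which covers CRRA members.

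The premium $\pi_i$ is thus an inverse demand, and its monotonicity is a law of demand. Mitjushin and Polterovich (1978) obtain that law when relative risk aversion is below 4. Quah (2003) requires only that it vary by at most 4, and Lanier (2020) gives a necessary and sufficient bound on its variation. The single-investor condition $\omega_i\le2$ visible in (4) belongs to this line of work, and I claim no novelty for it.

The individual law of demand does not settle uniqueness for a household. With equal weights and a CRRA partner, Proposition 2 allows a spread of $2\sqrt2$. Property (5) is a form of the aggregate weak axiom, which Quah (2004) studies in exchange economies. Toda and Walsh (2024) survey related uniqueness results.

## 4 Household Behavior beyond the Bound

I now confine every member's relative risk aversion to an interval $[a,b]$ with $a>0$, and leave the weights free. If $\sqrt b-\sqrt a\le2$, then $\Omega\le4$ and Proposition 2 applies.

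### 4.1 Arbitrary Risk Premia

**Proposition 5.** *Suppose $\sqrt b-\sqrt a>2$. Let $G:\mathbb R^d\to\mathbb R^d$ be continuously differentiable and let $\varepsilon>0$. There are a household of $d+1$ members with $a\le R_i\le b$, a finite-state market with $d$ risky assets, a portfolio $\alpha_0$ and numbers $\delta,\kappa>0$ such that the map*
$$\xi\mapsto\kappa\,\Pi(\alpha_0+\delta\xi)$$
*is defined for $|\xi|\le1$, where it is within $\varepsilon$ of $G$ in value and in derivative.*

*For $G(\xi)=-\xi$ and $\varepsilon<1$, this is impossible if $\sqrt b-\sqrt a\le2$. It is also impossible with $d$ or fewer members, whatever their utilities.*

*Proof.* See Appendix C.

Taking $d=1$ and an oscillating $G$ gives a couple with arbitrarily many solutions.

The result is in the spirit of Sonnenschein (1973) and Debreu (1974), and the reduction to polynomials follows the former. Kirman and Koch (1986) obtain arbitrary excess demands with fixed wealth shares. Those papers draw on general preferences over private goods. Here the members share consumption and beliefs, maximize expected utility, and may exceed the uniqueness bound by an arbitrarily small amount.

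### 4.2 A Unique Solution that Is Never Reached

Uniqueness by itself does not rescue the negotiation. The following is a counterpart for spouses of Scarf's (1960) example of unstable price adjustment.

**Proposition 6.** *Suppose $\sqrt b-\sqrt a>2$. There are a couple with $a\le R_i\le b$ and a market with two risky assets and three states that have exactly one solution. From every other admissible portfolio, the limit set of the negotiation (2) is a nonconstant periodic orbit.*

*Proof.* See Appendix C.

## 5 Conclusion

In terms of weights and spreads, the equal marginal risk premia approach is guaranteed to give at most one portfolio exactly when $\Omega\le4$. For heterogeneous CRRA spouses with labor income, the corresponding condition is (6). An empirical study that stays within these bounds needs no rule for selecting among solutions.

The counterexamples are worst cases and rely on rare states. Those in Propositions 1 and 3 use high levels of risk aversion, while those in Section 4 use unequal weights. They show that no better guarantee of this kind exists, but they do not measure how often multiplicity arises in calibrated models.

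## Appendix

### A Preliminaries

#### Lemma 1

*Proof.* Differentiate (1), using $-WU_i''=R_iU_i'/y$ and $\tilde x=yz$. This gives
$$D\pi_i/W=\mathbb E_i[R_izz^\top]+m_i\,\mathbb E_i[(1-R_i)z]^\top,$$
which is (3).

Drop the subscript on $R$. Put $w=h\cdot z$, $m=\mathbb E_i[w]$, $a=\inf R$, $b=\sup R$ and $\nu=\sqrt{ab}$. Subtracting $\nu m\,\mathbb E_i[w-m]=0$ and completing the square gives
$$\mathbb E_i[Rw(w-m)]+m^2=\mathbb E_i\Big[R\Big(w-m\frac{R+\nu}{2R}\Big)^2\Big]+m^2\,\mathbb E_i\Big[1-\frac{(R-\nu)^2}{4R}\Big].$$
The first term on the right is strictly positive, because $w$ takes both signs. For positive $R\in[a,b]$ we have $|\sqrt R-\nu/\sqrt R|\le\sqrt b-\sqrt a$. This proves (4). ∎

#### Counting solutions

Equation (1) implies
$$\alpha\cdot\pi_i=W\Big(\frac1{\bar y_i}-1\Big),\qquad \bar y_i=\frac{\mathbb E[U_i'y]}{\mathbb E[U_i']}. \tag{7}$$
The next lemma is the usual index argument (Dierker, 1972).

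**Lemma 2.** *Suppose there are finitely many states and some member has $U_i'(0+)=\infty$. Then $\alpha\cdot\Pi(\alpha)\to\infty$ at the boundary of $\mathcal A$, and a solution exists. If some solution has $\det D\Pi<0$, there is another, and there are two others when $d=1$. If every solution has $\det D\Pi>0$, there is only one.*

*Proof.* Near the boundary, some $y_s$ is close to zero. For the member in question, $\mathbb E[U_i']$ tends to infinity, while the states with $y_s$ above any fixed positive level contribute a bounded amount. Hence $\bar y_i\to0$. The other members have $\alpha\cdot\pi_j\ge-W$, so (7) gives the first claim.

For small $\eta>0$, all solutions therefore lie in $(1-\eta)\mathcal A$. The linear homotopy from $\Pi$ to the identity has no zero on the boundary of this set, so the Brouwer degree of $\Pi$ is one. The claims follow because a nondegenerate zero has index $\operatorname{sign}\det D\Pi$. When $d=1$, the intermediate value theorem gives a further zero on each side of a downward crossing. ∎

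The hypothesis on $U_i$ holds whenever $\inf R_i>0$.

#### Building blocks

For $0<a\le b$, the *$(a,b)$-block* consists of two states, labeled $a$ and $b$, with
$$t_a=\frac{\sqrt a+\sqrt b}{2\sqrt a},\quad t_b=\frac{\sqrt a+\sqrt b}{2\sqrt b},\quad q_a=\frac1{2t_a},\quad q_b=\frac1{2t_b}.$$
Relative risk aversion $R$ equals $a$ in the first state and $b$ in the second. The $q$'s sum to one, and
$$\mathbb E_q[t]=1,\qquad 1+\mathbb E_q[R\,t(t-1)]=1-\tfrac14(\sqrt b-\sqrt a)^2. \tag{8}$$
So a member whose measure $Q_i$ approaches $q$, with $h\cdot z=vt$ on the block, approaches equality in (4).

I construct markets in two ways.

**(M1)** Given vectors $z_s$ with $\mathbf 1\cdot z_s<1$, put $W=1$, $c_s=1/(1-\mathbf 1\cdot z_s)$ and $x_s=c_sz_s$. The portfolio $\alpha=\mathbf 1=(1,\dots,1)$ then produces these $c_s$ and $z_s$.

**(M2)** Given probabilities and values $c_s$, the measures $Q_i$ are determined. Take a random variable $w$ with $\sum_i\lambda_i\mathbb E_i[w]=0$ and put
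$$\frac1W=\sum_i\lambda_i\mathbb E_i[1/c],\qquad z=\Big(1-\frac Wc,\ w\Big),\qquad \tilde x=\frac{cz}{W}.$$
Then $\alpha=(1,0)$ produces $c$ and is a solution.

In every application, the components of $z$ are linearly independent and have mean zero under a measure of full support. The market therefore has no arbitrage and no redundant asset.

### B The Bounds

#### Proposition 1

*Proof.* Since $\Omega>4$, there is a vector $v$ with
$$\sum_i\lambda_iv_i=0,\qquad \sum_i\lambda_i(1-\omega_i^2/4)v_i^2<0 .$$
After perturbing, rescaling and relabeling, its entries are nonzero and $\frac12>v_1>\dots>v_n>-\frac12$.

For large $K$, set $a_i=iK$ and $b_i=(\sqrt{a_i}+\omega_i)^2=iK+O(\sqrt K)$. Give member $i$ an $(a_i,b_i)$-block with $z=v_it$, and apply (M1). Let $R_i$ equal $a_i$ and $b_i$ at the two consumption levels of her block, be affine between them, and be constant outside. Normalize $U_i'(1)=1$. Her spread is $\omega_i$, and $R_1<\dots<R_n$ for large $K$.

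Put $\ell_i=-\log(1-v_i)$. Since $t=1+O(K^{-1/2})$, a state $s$ in block $i$ has
$$\log U_j'(c_s)=-jK\ell_i+O(\sqrt K).$$
Define $\psi_1=0$ and $\psi_{i+1}=\psi_i+(i+\frac12)(\ell_i-\ell_{i+1})$. For $s$ in block $i$, choose
$$p_s\propto\frac{q_s\,e^{-K(\psi_i+i\ell_i)}}{c_sU_i'(c_s)}.$$
Then $Q_j(s)$ is proportional to $q_s\exp\big(-K(\psi_i+j\ell_i)+O(\sqrt K)\big)$, with no error term when $i=j$.

The sequence $i\mapsto\psi_i+j\ell_i$ has increments $(i+\frac12-j)(\ell_i-\ell_{i+1})$, so its unique minimum is at $i=j$. Thus $Q_j$ is exponentially close to the measure $q$ on block $j$. Since $R_j=O(K)$, equations (3) and (8) give
$$\Pi(1)=-\sum_i\lambda_iv_i+o(1),\qquad \Pi'(1)=\sum_i\lambda_i(1-\omega_i^2/4)v_i^2+o(1).$$

The construction is continuous in $v_1$, and these estimates are uniform for $v_1$ in a small interval around its initial value. For large $K$, the intermediate value theorem therefore supplies a $v_1$ with $\Pi(1)=0$ and $\Pi'(1)<0$. Lemma 2 gives three solutions. By (7), some member has $\bar y_i\ge1$. As $U_i'$ is strictly decreasing, $\mathbb E[y]>\bar y_i$, so $\mathbb E[\tilde x]>0$.

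For part 2, raising $R_i$ by $\epsilon$ multiplies $U_i'$ by $c^{-\epsilon}$. At $\alpha=1$, the derivative of $\bar y_i$ in $\epsilon$ is $-\operatorname{Cov}(c,\log c)<0$, where the covariance uses weights proportional to $pU_i'$. By (7), $\partial\Pi/\partial\epsilon>0$. The implicit function theorem gives $d\alpha/d\epsilon>0$.

For part 3, $v_1>0>v_2$ implies $\pi_1(1)<0<\pi_2(1)$. Hence $d\alpha/d\lambda_1=(\pi_2-\pi_1)/\Pi'<0$.

Finally, let $\alpha_2^\star<\alpha_1^\star$ be the individual optima. The solutions for weight $\lambda_1$ are the points between them at which $\Lambda=\pi_2/(\pi_2-\pi_1)$ equals $\lambda_1$. The function $\Lambda$ is continuous on $[\alpha_2^\star,\alpha_1^\star]$. It equals $0$ only at the left endpoint and $1$ only at the right endpoint. A continuous selection would therefore map $(0,1)$ onto $(\alpha_2^\star,\alpha_1^\star)$, making $\Lambda$ injective there. This contradicts part 1. ∎

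#### Proposition 2

*Proof.* Let $h=\alpha-\alpha^\star$ and $f(\tau)=h\cdot\Pi(\alpha^\star+\tau h)$ for $\tau\in[0,1]$. At any zero of $f$, the numbers $v_i=h\cdot m_i$ satisfy $\sum_i\lambda_iv_i=0$. At such a point, (4) and $\Omega\le4$ give
$$f'(\tau)>W\sum_i\lambda_i(1-\omega_i^2/4)v_i^2\ge0 .$$
So $f$ can only cross zero upward. Since $f(0)=0$, we get $f(1)>0$, which is (5).

Now let $d=1$ and $\mathbb E[\tilde x]>0$. By concavity, every $\pi_i$ is negative for $\alpha\le0$, so $\alpha^\star>0$. A strict increase in $R_i$ multiplies $U_i'$ by a strictly decreasing function and hence lowers $\bar y_i$. By (7), the new $\Pi$ is positive at $\alpha^\star$. Applying (5) to the new household puts its solution below $\alpha^\star$. ∎

#### Proposition 3

*Proof.* Sufficiency is Proposition 2 with $\omega_1=0$.

Suppose $\lambda_1\omega_2^2>4$. Choose consumption levels $c_a,c_b$ at which $R_2$ takes values $a<b$ with $\lambda_1(\sqrt b-\sqrt a)^2>4$. Use them as an $(a,b)$-block. Add two states with consumption $c_1,c_2$, and choose $c_*$ with $0<c_1<c_2<c_*<\min(c_a,c_b)$. Let $U_1'(c)=(c/c_*)^{-\gamma}$, and take probabilities proportional to
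$$\frac{q_s}{c_sU_2'(c_s)}\quad(s=a,b),\qquad \frac1{2c_sU_1'(c_s)}\quad(s=1,2).$$
As $\gamma\to\infty$, the measure $Q_2$ tends to $q$ and $Q_1$ tends to the uniform measure on states 1 and 2. Both converge exponentially fast.

Apply (M2) with $w=t/\lambda_2$ on the block and $w=-\tau$ on states 1 and 2. The mean-zero condition determines $\tau$, and $\tau\to1/\lambda_1$. The wealth $W$ has a finite positive limit.

By (3), $D\pi_1/W=\gamma\operatorname{Cov}_1(z)+m_1m_1^\top$. The first component of $z$ differs between states 1 and 2, whereas the second does not. So the $(1,1)$ entry of $D\Pi/W$ tends to infinity and the other entries stay bounded. By (8), the $(2,2)$ entry tends to
$$\frac1{\lambda_1}+\frac{1-(\sqrt b-\sqrt a)^2/4}{\lambda_2}=\frac{4-\lambda_1(\sqrt b-\sqrt a)^2}{4\lambda_1\lambda_2}<0 .$$
Thus $\det D\Pi<0$ for large $\gamma$, and Lemma 2 gives another solution. ∎

#### Proposition 4

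*Proof.* Write $U_i'$ for $(c+Y)^{-\gamma_i}$. Equation (3) holds with
$$R_i=\gamma_i\frac{c}{c+Y}\in(0,\gamma_i].$$
The proof of (4) uses only bounds on $R_i$, so (4) holds with $\omega_i^2=\gamma_i$. The proof of Proposition 2 then shows that (6) is sufficient.

For the counterexamples, it is enough to find a finite-state model with a solution at which $\det D\Pi<0$. Indeed, replace labor income by zero with a small independent probability. The solution persists by the implicit function theorem. Every return now occurs together with $Y=0$, so the proof of Lemma 2 applies and gives another solution. Label the spouses so that $\Delta=\gamma_2-\gamma_1>0$.

*Two risky assets.* Suppose (6) fails. Choose $a_i\in(0,\gamma_i)$ so small that the numbers $\theta_i=1-(\sqrt{\gamma_i}-\sqrt{a_i})^2/4$ satisfy $\theta_1/\lambda_1+\theta_2/\lambda_2<0$.

Give spouse $i$ an $(a_i,\gamma_i)$-block by setting $Y=(\gamma_i/a_i-1)c$ in its first state and $Y=0$ in its second. Let $c=L$ on block 1 and $c=1$ on block 2. Add a fifth state with $c=1/L$ and $Y=0$. Take probabilities proportional to
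$$\frac{L^{\Delta/2}q_s}{cU_1'}\ \text{ on block 1},\qquad \frac{q_s}{cU_2'}\ \text{ on block 2},\qquad \frac{L^{-3/2}}{cU_2'}\ \text{ on the fifth state}.$$
As $L\to\infty$, each $Q_i$ tends to $q$ on block $i$. The fifth state has mass asymptotic to $L^{-3/2}$ under $Q_2$ and of smaller order under $Q_1$.

Apply (M2) with $w=-\tau t$ on block 1, $w=t/\lambda_2$ on block 2 and $w=0$ on the fifth state. Then $\tau\to1/\lambda_1$ and $W\to1/\lambda_2$. The first component of $z$ has order $L$ in the fifth state and is bounded elsewhere. By (3), the $(1,1)$ entry of $D\Pi/W$ tends to infinity and the other entries stay bounded. By (8), the $(2,2)$ entry tends to $\theta_1/\lambda_1+\theta_2/\lambda_2<0$. So $\det D\Pi<0$ for large $L$.

*One risky asset.* Suppose $\gamma_2>4$. Choose $a_2$ with $\theta_2<0$, and let $0<\epsilon<\min(1,-\theta_2)$. Use (M1) with $z=-t$ on an $(a_2,\gamma_2)$-block, whose labor income is set as above. Add a third state with $z=\epsilon$ and $Y=L$. Take probabilities proportional to $q_s/(cU_2')$ on the block and to $L^{(\gamma_1+\gamma_2)/2}$ on the third state.

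As $L\to\infty$, the measure $Q_1$ concentrates on the third state and $Q_2$ tends to $q$. At $\alpha=1$,
$$(\pi_1,\pi_1',\pi_2,\pi_2')\to(-\epsilon,\epsilon^2,1,\theta_2).$$
Choose $\lambda_1/\lambda_2=-\pi_2(1)/\pi_1(1)$. Then $\Pi(1)=0$ and $\Pi'(1)/\lambda_2\to\epsilon+\theta_2<0$. ∎

### C Beyond the Bound

#### Proposition 5

*Proof.* Polynomials are dense in $C^1$ on the unit ball, so assume that $G$ is a polynomial map of degree at most $N$. Choose $a<a'<b'<b$ with $\sqrt{b'}-\sqrt{a'}>2$. Let $t$ and $q$ belong to the $(a',b')$-block, and let $e_1,\dots,e_d$ be the unit vectors.

*Step 1: representing $G$.* Let $\Gamma=\Gamma_1\times\dots\times\Gamma_d$, where each $\Gamma_j$ is a finite set of at least $N+2$ numbers, symmetric about zero. Put
$$Z_k=\{t_ae_k,\ t_be_k\}\cup(e_k+\Gamma),\qquad k=1,\dots,d .$$
With $\Gamma$ small and generic, the numbers $\mathbf 1\cdot\zeta$ for $\zeta\in Z_k$ are positive and distinct. Let $q_k$ put masses $(1-\eta)q_a$ and $(1-\eta)q_b$ on the first two points and spread mass $\eta>0$ uniformly over the grid. Its mean is $e_k$.

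For functions $\varphi_{k\zeta}$ of one variable, define
$$F(\xi)=\xi+\sum_{k=1}^d\sum_{\zeta\in Z_k}q_k(\zeta)\,(\zeta-e_k)\,\varphi_{k\zeta}(\zeta\cdot\xi). \tag{9}$$
Fix $T$ larger than every $|\zeta|$. I claim that there are $\sigma>0$ and polynomials $\varphi_{k\zeta}$ such that $F=\sigma G$ and $a<\varphi_{k\zeta}'<b$ on $[-T,T]$.

First take $\varphi_{k\zeta}(\tau)=r_{k\zeta}\tau$, with $r_{k\zeta}=a'$ except at $\zeta=t_be_k$. Then $F$ is linear, with the diagonal matrix
$$\sum_k\big(1+(1-\eta)S_k\big)e_ke_k^\top+d\,\eta\,a'\operatorname{Cov}(\Gamma).$$
Here $S_k=\mathbb E_q[r\,t(t-1)]$ is computed over the first two points of $Z_k$. As the slope at $t_be_k$ moves from $a'$ to $b'$, the number $S_k$ moves from a positive value to a value below $-1$, by (8). For small $\eta$ we can therefore choose these slopes so that $F=0$.

Next fix $0\le j\le N$. The vector field $\xi\mapsto(\zeta-e_k)(\zeta\cdot\xi)^j$ depends on $\zeta$ as a polynomial of degree at most $N+1$. By Lagrange interpolation, the span of these fields over the grid $e_k+\Gamma$ contains the field for every $\zeta\in\mathbb R^d$. It therefore contains the part that is homogeneous of degree $j$ in $\zeta$, namely $-e_k(\zeta\cdot\xi)^j$.

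Powers of linear forms span all polynomials. So there are polynomials $\chi_{k\zeta}$ that make the double sum in (9) equal to $G$. The claim follows with $\varphi_{k\zeta}(\tau)=r_{k\zeta}\tau+\sigma\chi_{k\zeta}(\tau)$ and $\sigma$ small.

*Step 2: the market.* Index the members by $i=0,\dots,d$, with weights proportional to $L^{-2i}$ for a large $L$. I work with $\hat\Pi=\sum_iL^{-2i}\pi_i$, a positive multiple of $\Pi$.

For $k\ge1$, group $k$ has one state $s=(k,\zeta)$ for each $\zeta\in Z_k$, with $z_s=-L^k\zeta$ and $q_s=q_k(\zeta)$. Group 0 has a single state, with $q_s=1$ and a vector $z_0$ chosen below. For $s$ in group $k$, define target probability measures by
$$Q_i^0(s)\propto q_sL^{-\rho(i,k)},\qquad \rho(i,k)=\begin{cases}3(k-i),&k\ge i,\\ i-k,&k<i.\end{cases}$$

Let $m_i^0$ be the mean of $z$ under $Q_i^0$. Choose $z_0$ to solve the linear equation $\sum_iL^{-2i}m_i^0=0$. The coefficient of $z_0$ tends to one. Every other term has order $L^{-2i+k-\rho(i,k)}$ with $k\ge1$, and this exponent is at most $-1$. Hence $z_0=O(1/L)$.

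Apply (M1). For large $L$, the numbers $u_s=\log c_s$ are distinct, and $u_s=-k\log L+O(1)$ on group $k$.

*Step 3: the utilities.* Since $b-a>4$, we can choose $g\in(a+3,b-1)$. Set $p_s\propto q_sc_s^{g-1}$. Describe utility by $H_i(u)=-\log U_i'(e^u)$, so that $H_i'(u)=R_i(e^u)$. The values
$$H_i(u_s)=H_{is}:=gu_s+\rho(i,k)\log L$$
would produce exactly $Q_i^0$ at $\alpha=\mathbf 1$.

The chord between neighboring points $(u_s,H_{is})$ has slope $g$ within a group. Between groups, its slope tends to $g-3$ or $g+1$. For large $L$, all these slopes lie in $(a,b)$.

For small $\delta>0$, prescribe $H_i$ near each $u_s$ by
$$H_i(u_s+v)=\begin{cases}H_{is}-\delta L^i\,\varphi_{i\zeta}\big(-v/(\delta L^i)\big),& |v|\le\delta L^iT,\quad s=(i,\zeta),\ i\ge1,\\ H_{is}+gv,& |v|\le\delta L^dT,\quad\text{all other }s.\end{cases}$$
These pieces have slopes in $(a,b)$. For small $\delta$, so do the chords joining consecutive pieces. They therefore extend to a smooth function on $\mathbb R$ with slope in $(a,b)$, which defines $U_i$.

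*Step 4: limits.* Fix $L$ and let $\delta\to0$. At $\alpha=\mathbf 1+\delta\xi$, log consumption is $u_s+\delta z_s\cdot\xi+O(\delta^2)$. Uniformly for $|\xi|\le1$, the measure $Q_i$ tends to $Q_i^0$. Relative risk aversion tends to $R_{is}(\xi)$, which equals $\varphi_{i\zeta}'(\zeta\cdot\xi)$ for $s=(i,\zeta)$ and $g$ otherwise.

By (3), the derivative of $\xi\mapsto\hat\Pi(\mathbf 1+\delta\xi)/\delta$ converges uniformly to
$$\sum_{i=0}^dL^{-2i}\Big(\sum_sQ_i^0(s)R_{is}(\xi)(z_s-m_i^0)z_s^\top+m_i^0(m_i^0)^\top\Big). \tag{10}$$
At $\xi=0$, the mass $Q_i^0(i,\zeta)$ is multiplied by $\exp(\delta L^i\varphi_{i\zeta}(0))$ before normalization. Since $\sum_iL^{-2i}m_i^0=0$, the value of the map at $\xi=0$ converges to
$$-\sum_{i=1}^dL^{-i}\sum_{\zeta\in Z_i}Q_i^0(i,\zeta)\,(z_{(i,\zeta)}-m_i^0)\,\varphi_{i\zeta}(0). \tag{11}$$

Now let $L\to\infty$. Under $Q_i^0$, the states outside group $i$ have total probability $O(1/L)$ and contribute $O(1/L)$ to the second moment of $L^{-i}z$. For $i\ge1$ we have $L^{-i}z=-\zeta$ on group $i$, so $L^{-i}m_i^0\to-e_i$. The term of member 0 vanishes because $z_0\to0$.

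Hence (10) tends uniformly to $DF(\xi)$, and (11) tends to $F(0)$. Taking $L$ large and then $\delta$ small makes $\hat\Pi(\mathbf 1+\delta\xi)/(\sigma\delta)$ arbitrarily close to $G$ in $C^1$.

*Step 5: necessity.* Suppose $G(\xi)=-\xi$ is approximated within $\varepsilon<1$, with derivatives measured in operator norm. Then $h^\top D\Pi\,h<0$ for all $h\ne0$ throughout the ball. This contradicts (4) if $\sqrt b-\sqrt a\le2$.

Moreover, $\xi\mapsto\xi+\kappa\Pi(\alpha_0+\delta\xi)$ maps the unit ball into itself, so Brouwer's theorem gives a solution in the ball. There $\sum_i\lambda_im_i=0$, and the vectors $m_i$ span at most $n-1$ dimensions. If $n\le d$, some $h\ne0$ is orthogonal to all of them. Equation (3) then gives
$$h^\top D\Pi\,h=W\sum_i\lambda_i\mathbb E_i[R_i(h\cdot z)^2]>0,$$
a contradiction. ∎

#### Proposition 6

*Proof.* Apply Steps 2–4 above with $d=1$, no grid ($\eta=0$), and linear functions $\varphi$ with slopes $a'$ at $t_a$ and $b'$ at $t_b$. By (8), $F$ is a negative multiple of $\xi$. We obtain a couple and a three-state market with a solution $\alpha^\star$ at which $\Pi'<0$.

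Let $\bar Q=\lambda_1Q_1+\lambda_2Q_2$ at this solution. Choose a random variable $w_0$ with $\bar Q$-mean zero that is linearly independent of $z$. Add an asset with excess return $\epsilon yw_0$. Then $(\alpha^\star,0)$ is a solution of the enlarged market. The $(2,2)$ entry of $D\Pi$ there is $O(\epsilon^2)$, so the trace is negative for small $\epsilon>0$.

*Uniqueness.* Consider any solution of the enlarged market, with its measures $Q_i$ and $\bar Q$. In (3), replace the values of $R_i$ by arbitrary positive numbers, and call the resulting weighted sum of matrices $J$. I claim that $J$ is nonsingular.

Suppose $Jh=0$ with $h\ne0$. Put $w=h\cdot z$ and $D_i=\mathbb E_i[(R_i-1)w]$. The linear functional
$$f\mapsto\sum_i\lambda_i\mathbb E_i[f\,(R_iw-D_i)]$$
vanishes on both components of $z$, because $Jh=0$. It vanishes on $f=1$, because $w$ has $\bar Q$-mean zero. These three variables span all functions of the state.

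With $\beta_i=\lambda_iQ_i/\bar Q$ and $\bar R=\beta_1R_1+\beta_2R_2$, it follows that in every state
$$\bar Rw=\beta_1D_1+\beta_2D_2 .$$
Since $w$ takes both signs, we may assume $D_1>0>D_2$, replacing $h$ by $-h$ if necessary. Then
$$\mathbb E_1[w]=\mathbb E_1[R_1w-D_1]=\mathbb E_1\big[\beta_2(R_1D_2-R_2D_1)/\bar R\big]<0,$$
and so $\mathbb E_2[w]>0$. This gives the contradiction
$$0<\mathbb E_{\bar Q}[\bar Rw^2]=\lambda_1D_1\mathbb E_1[w]+\lambda_2D_2\mathbb E_2[w]<0 .$$

When all $R_i$ equal one, $J=\sum_i\lambda_i\mathbb E_i[zz^\top]$ is positive definite. By continuity, $\det J>0$ for all positive values of $R_i$. Thus $\det D\Pi>0$ at every solution, and Lemma 2 gives uniqueness. Since the trace of $D\Pi$ is negative, the solution is a source of (2).

*Paths stay away from the boundary.* The set $\mathcal A$ is a triangle, and $g_s=y_s/|x_s|$ is the distance to its side $s$. Equation (2) reads
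$$\dot\alpha=\sum_sk_sx_s,\qquad k_s=\sum_i\lambda_i\frac{p_sU_i'(y_s)}{\mathbb E[U_i'y]}\in(0,1/y_s].$$
By (7), $\sum_sk_s=1+\alpha\cdot\Pi$, which tends to infinity at the boundary.

Near the vertex where sides $s$ and $s'$ meet, the third coefficient is bounded, so $k_s+k_{s'}\to\infty$. Both $x_s$ and $x_{s'}$ have positive inner product with $x_s/|x_s|+x_{s'}/|x_{s'}|$. Hence, for small $r>0$, the sum $g_s+g_{s'}$ is increasing whenever it equals $r$.

Fix such an $r$. If $g_s\to0$ while the other two distances stay above $r/2$, then $k_s\to\infty$ and the other coefficients stay bounded. So for small $r'<r/2$, the field points strictly inward on the boundary of the compact polygon
$$\{\,g_s\ge r'\ \text{for all }s,\quad g_s+g_{s'}\ge r\ \text{for all }s\ne s'\,\}.$$
Every admissible starting point lies in such a polygon.

A nonconstant path therefore has a nonempty compact limit set in $\mathcal A$. This set cannot contain the only rest point, which is a source. By the Poincaré–Bendixson theorem, it is a periodic orbit. ∎
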